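# Channel Noise Attains the Optimal Convergence–Leakage Trade-Off in Non-Convex Federated Pre-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated meta-learning, channel noise slows convergence but limits the information that the pre-trained model carries about each device. This paper determines the resulting trade-off for non-convex losses. We consider all protocols whose output depends on the data only through the aggregate meta-training loss. They may use unlimited noiseless rounds, and they release only the final model. With $n\le d$ devices and $d$ parameters, the smallest gradient norm attainable at per-device leakage $\rho\in[d/n^2,1]$ is $(d/(\rho n^2))^{1/3}$, up to a logarithmic factor. Uncoded transmission attains it with channel noise alone. The same converse shows that the best known rate for differentially private non-convex optimization, $(\sqrt d/(\varepsilon n))^{2/3}$, is optimal for these protocols, although convex losses admit $\sqrt d/(\varepsilon n)$. The proof indexes losses by vertices of trees, which allows a single $d$-dimensional model to certify many consecutive $d$-dimensional estimates.

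## I. Introduction

Federated meta-learning pre-trains a shared model that new devices later fine-tune [2]. When updates are aggregated over the air, the server receives their sum plus noise. Wen, Xing and Simeone [1] showed that this noise enters two upper bounds in opposite directions. It increases a bound on the gradient norm of the meta-training loss, and it decreases an information-theoretic bound on the meta-generalization error.

Two upper bounds do not establish a trade-off. Moreover, the information bound in [1] charges for every iterate, whereas only the final model is deployed. For convex losses, hiding the iterates can reduce the leakage substantially [7], [8]. This raises a basic question. Could a server with a noiseless channel, which hides its iterates and randomizes as it pleases, obtain a better trade-off than channel noise provides?

We show that for non-convex losses in high dimension it cannot.

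### A. Related Works

Information-theoretic stability controls generalization [5], including for noisy iterative algorithms [4] and for meta-learning [3]. Channel noise was used as a privacy mechanism in [6]. The over-the-air converses in [14], [15] stem from the limited capacity of the channel, whereas ours also holds when the channel is perfect.

The closest work concerns differentially private (DP) stationary points. Arora et al. [9] and Tran and Cutkosky [10] obtained gradient norm $\widetilde O((\sqrt d/(\varepsilon n))^{2/3})$ by variance reduction [12]. The lower bound in [9] is $\Omega(\sqrt d/(\varepsilon n))$, which is the optimal privacy term for convex losses. Lowy, Ullman and Wright [11] improved the upper bound for $\varepsilon n$ larger than $d$, given a bounded search region, by warm-starting with the exponential mechanism. Output-only guarantees for perturbed objectives are studied in [13]. We know of no published lower bound matching the exponent $2/3$ when only the output must be private. Algorithms restricted to the aggregate loss have been studied in convex learning as full-batch methods [16].

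Our proof uses Lasry–Lions regularization [19], a chain of stages in the spirit of [18], and a correlation argument from fingerprinting [17]. The obstruction that trees pose to stable choices also underlies [20].

### B. Contributions

1. We prove a converse for all aggregate-based protocols, under both Kullback–Leibler (KL) leakage and approximate DP. It matches the exponent $2/3$ whenever $\sqrt d\le\varepsilon n\le d$.
2. We construct smooth losses whose stationary points locate a hidden parameter far more precisely than the sensitivity of their gradients would suggest. This is the main technical step.
3. We show that uncoded transmission meets the converse, with leakage proportional to the transmit energy. This part adapts the known method of [9], [12].

Section II gives the model, Section III the protocol, and Section IV the converse. Section V states the limitations. Proofs are in the Appendix.

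## II. Preliminaries and System Model

### A. Preliminaries

Device $i\in[n]$ holds a data set $\mathcal D_i$. This determines a local meta-training loss $f_i:\mathbb R^d\to\mathbb R$, namely the validation loss after fine-tuning from the shared model $\theta$. Write

$$F=\frac1n\sum_{i=1}^n f_i,\qquad \|f\|_*=\max\Big\{\sup_\theta\|\nabla f(\theta)\|,\ \mathrm{Lip}(\nabla f)\Big\}.$$

**Assumption 1 (Lipschitz and Smooth Losses).** The admissible inputs are all tuples $(f_1,\dots,f_n)$ with $\|f_i\|_*\le1$.

A protocol outputs a random model $\hat\theta$. It has *accuracy* $\alpha$ if $\mathbb E\|\nabla F(\hat\theta)\|\le\alpha$ on every admissible input with $F(0)-\inf F\le1$.

Two admissible inputs are *neighbors* if they differ at one device. A protocol has *leakage* $\rho$ if the KL divergence between its output laws on any two neighbors is at most $\rho$. It is $(\varepsilon,\delta)$-*DP* if these laws satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

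Leakage is a distribution-free, per-device version of the mutual information used in [1]. For independent data sets,

$$I(\hat\theta;\mathcal D_{1:n})\le\sum_i I(\hat\theta;\mathcal D_i\mid\mathcal D_{-i})\le n\rho .$$

For $\sigma^2$-sub-Gaussian per-task losses, the meta-generalization error is at most $\sqrt{2\sigma^2I(\hat\theta;\mathcal D_{1:n})/n}$ [3], and hence at most $\sqrt{2\sigma^2\rho}$.

### B. Communication Model

In each round, device $i$ transmits $x_i\in\mathbb R^d$, and the server receives $\sum_i x_i+\mathcal N(0,I_d)$. The downlink is noiseless. Our converse covers this channel and the following larger class.

**Definition 1.** A protocol is *aggregate-based* if the law of $\hat\theta$ depends on the input only through $F$.

The server may thus know $F$ exactly and use unlimited computation. The class contains every protocol in which all devices transmit a common linear function of their values, gradients or Hessians at points chosen by the server. It also contains Langevin dynamics, objective perturbation and exponential mechanisms applied to $F$. Device sampling and non-linear local processing fall outside it; see Remark 2.

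## III. An Over-the-Air Protocol

Fix an integer $q\ge1$, set $\theta^{(0)}=0$, and run rounds $t=0,\dots,q^2-1$. Let $y^{(t)}$ denote the received signal.

- If $q$ divides $t$, device $i$ sends $\frac{q\sqrt d}{n}\nabla f_i(\theta^{(t)})$. The server sets $g^{(t)}=y^{(t)}/(q\sqrt d)$.
- Otherwise, device $i$ sends $\frac{q^{3/2}\sqrt d}{n}\big(\nabla f_i(\theta^{(t)})-\nabla f_i(\theta^{(t-1)})\big)$. The server sets $g^{(t)}=g^{(t-1)}+y^{(t)}/(q^{3/2}\sqrt d)$.

The server updates $\theta^{(t+1)}=\theta^{(t)}-g^{(t)}/(q\|g^{(t)}\|)$. It outputs one of $\theta^{(0)},\dots,\theta^{(q^2-1)}$ uniformly at random. This protocol is aggregate-based.

**Theorem 1 (Achievability).** Each device spends energy at most $\mathcal E=2dq^3/n^2$. The protocol has accuracy $5/q$ and leakage $\rho=2\mathcal E$. It is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

*Proof:* See Appendix D.

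Take the largest $q$ compatible with a given $\rho$, and output $0$ if there is none. This gives

$$\alpha\le16\Big(\frac{d}{\rho n^2}\Big)^{1/3}.\tag{1}$$

For $\varepsilon\le1$ and $\delta\le1/2$, it also gives $(\varepsilon,\delta)$-DP with $\alpha=O\big((\sqrt{d\log(1/\delta)}/(\varepsilon n))^{2/3}\big)$.

## IV. Converse Analysis

### A. Main Result

**Theorem 2 (Converse).** There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $0<\varepsilon\le1$ and $\varepsilon n\ge\sqrt d$. If an aggregate-based protocol has accuracy $\alpha$, and either has leakage $\varepsilon^2$ or is $(\varepsilon,1/n)$-DP, then

$$\boxed{\ \alpha\ \ge\ \frac{c}{(\log d)^{1/3}}\,\min\Big\{\Big(\frac{\sqrt d}{\varepsilon n}\Big)^{2/3},\ \frac{d^{2/3}}{\varepsilon n}\Big\}.\ }\tag{2}$$

*Proof:* See Appendices A–C.

The first term in (2) is the smaller one exactly when $\varepsilon n\le d$. Combining the two theorems gives the trade-off.

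**Corollary 1 (Optimal Trade-Off).** Let $d\ge d_0$, $\varepsilon\le1$ and $\sqrt d\le\varepsilon n\le d$. Among aggregate-based protocols, the optimal accuracy is $(\sqrt d/(\varepsilon n))^{2/3}$ in each of two senses:

- up to a factor $O(\log^{1/3}d)$ at leakage $\varepsilon^2$;
- up to a factor $O((\log d\,\log(1/\delta))^{1/3})$ under $(\varepsilon,\delta)$-DP with $\delta\le1/n$.

In particular, $\rho\,\alpha^3=\widetilde\Theta(d/n^2)$ on the optimal curve.

**Remark 1.** The protocol of Section III would meet the same guarantees if it published every received signal. Hiding the iterates, removing the channel noise and optimizing the server's randomization therefore improve accuracy by at most a logarithmic factor. Transmit energy alone traces the optimal curve.

**Remark 2.** The proof uses only inputs on which all devices hold the same loss. It needs only that changing this loss by $1/(2n)$ in $\|\cdot\|_*$ is covered by the guarantee. Hence (2) holds for *arbitrary* protocols if the guarantee is required for all pairs of inputs with $\sum_i\|f_i-f_i'\|_*\le2$. The protocol of Section III meets this stronger requirement too.

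### B. Idea of the Proof

One $d$-dimensional estimate at accuracy $\alpha$ forces $\varepsilon n\gtrsim\sqrt d/\alpha$. A descent path has room for about $k=1/\alpha$ such estimates, which would force $\varepsilon n\gtrsim\sqrt{kd}/\alpha$. The difficulty is that the final model has $d$ coordinates, while these estimates occupy $kd$.

We let the unknown of each stage be a vertex $v$ of a tree. Seen from a distant vertex, the direction toward $v$ does not change when $v$ moves by one edge. The loss can therefore steer the model from tree distance $\Theta(d)$ down to $\Theta(d/k)$ without becoming more sensitive to $v$. The smaller neighborhood can be recorded in $O(d/k)$ coordinates, which frees the others for the next stage.

Naming a vertex near $v$ remains revealing, since at most one of the three edges at $v$ points toward it. The $k$ stages thus still add up. Most of the work lies in excluding stationary points along the way.

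## V. Conclusion and Discussion

For aggregate-based non-convex pre-training with $n\le d$, the tension between convergence and information leakage is intrinsic, and channel noise resolves it optimally.

The result has four limitations:

1. It does not settle the DP rate for arbitrary algorithms under single-device replacement.
2. It bounds worst-case leakage, and so does not assert that the actual generalization error is large.
3. The hard losses have Lipschitz gradients, but we do not establish Lipschitz Hessians.
4. We do not claim that (2) is tight for $\varepsilon n>d$.

## Appendix

### A. Important Lemmas

Let $\mathbb T$ be the 3-regular tree, with distance $\operatorname{dist}$ and balls $B(a,s)$. Put $\Gamma=2000$, and let $\eta>0$ be a sufficiently small absolute constant. In Lemmas 1–3, $O(\cdot)$ hides constants independent of $\eta$, and the radius $R$ exceeds a constant depending on $\eta$. After Lemma 3, $C$ denotes absolute constants that may depend on $\eta$.

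A *level* is a pair $(u,R)$, where $R$ is a positive integer and $u$ labels the vertices by Euclidean vectors. Write $|a-b|=\operatorname{dist}(a,b)/R$. The level is *faithful at $v$* if

$$\big|\,\|u(a)-u(b)\|^2-|a-b|\,\big|\le\eta\qquad\text{for all }a,b\in B(v,2\Gamma R).$$

A level $(u',R')$ *follows* $(u,R)$ at $v$ if $(1-\eta)R\le R'\le R$ and $\|u-u'\|\le\eta$ on $B(v,2\Gamma R)$.

Let $P_{a,s}$ be the projection onto the convex hull of $u(B(a,s))$. Define

$$\phi_a(z)=\frac1R\sum_{s=0}^{R-1}\|z-P_{a,s}(z)\|^2,$$

$$W_v(z)=\min_{a\in B(v,\Gamma R)}\phi_a(z),\qquad Q_v(z)=\min_{a\in B(v,\Gamma R)}\Big\{\phi_a(z)+\frac{|a-v|}{100}\Big\}.$$

We call $a$ an *anchor*. For a level faithful at $v$ and $a\in B(v,(\Gamma+1)R)$,

$$\phi_a(z)\le\|z-u(a)\|^2\le\big(\sqrt{\phi_a(z)}+2\big)^2.\tag{3}$$

For $Z\in\{W_v,Q_v\}$, set

$$\widetilde Z(z)=\max_{z'}\{Z(z')-\|z-z'\|^2/\eta\}.$$

**Lemma 1 (Smoothing).** The maximizer $z'$ is unique and continuous in $z$. The gradient of $\widetilde Z$ is $O(1/\eta)$-Lipschitz, and

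$$\nabla\widetilde Z(z)=\frac{2(z-\bar y)}{1-\eta}.\tag{4}$$

Here $\bar y$ is a convex combination of points $R^{-1}\sum_sP_{a,s}(z')$, with $a$ a minimizing anchor for $Z$ at $z'$. If the level is faithful at $v$ and $\|z-u(v)\|=O(1)$, then $\|z'-z\|=O(\eta)$ and $Z(z)\le\widetilde Z(z)\le Z(z)+O(\eta)$.

*Proof:* The function $Z$ is a minimum over a compact family of functions $\|z-y\|^2+\text{const}$, where $y$ averages one point from each of the $R$ hulls. Thus $Z-\|\cdot\|^2$ is concave, and the objective is strongly concave in $z'$.

The function $\widetilde Z+\|\cdot\|^2/\eta$ is convex. The function $\widetilde Z-\|\cdot\|^2/(1-\eta)$ is concave, being a partial maximum of a jointly concave function. Together these give the Lipschitz gradient.

By Danskin's theorem and first-order optimality, $\nabla\widetilde Z(z)=2(z'-z)/\eta=2(z'-\bar y)$. This gives (4) and the continuity of $z'$. The last claims follow because $Z$ is $O(1)$-Lipschitz on the stated region. ∎

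**Lemma 2 (Locality).** Let a level be faithful at adjacent vertices $v,v'$, and let $\widetilde Q_v(z)<12.5$.

1. Near $z$, we have $\widetilde W_{v'}=\widetilde W_v$ and $|\widetilde Q_{v'}-\widetilde Q_v|\le1/R$.
2. If also $\widetilde Q_v(z)-\widetilde W_v(z)>7.5$, then $\widetilde Q_{v'}-\widetilde Q_v$ is constant near $z$.

Furthermore, suppose two levels are faithful at $v$, one follows the other, and either has $\widetilde Q_v(z)<12$. Then their values of $\widetilde W_v(z)$ differ by $O(\eta)$, and so do their values of $\widetilde Q_v(z)$.

*Proof:* Consider a point where $Q_v\le13$, and call an anchor *close* if $\phi_a\le14$ there. Some close anchor has $|a-v|\le1300$. By (3) and faithfulness, any two close anchors satisfy $|a-b|\le140$.

All minimizers defining $W_v,W_{v'},Q_v,Q_{v'}$ are close. They therefore lie well inside both admissible balls. Hence $W_{v'}=W_v$ and $|Q_{v'}-Q_v|\le1/(100R)$.

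If $Q_v-W_v\ge7$, a minimizer for $W_v$ has $|a-v|\ge700$. All close anchors then lie on the same side of the edge $vv'$. Thus $Q_{v'}-Q_v=\pm1/(100R)$, with a sign that is locally constant by continuity.

By Lemma 1, these conclusions apply near the maximizers $z'$. The smoothing objective is concave, so adding a constant near its maximizer leaves that maximizer unchanged. This proves claims 1 and 2.

For two consecutive levels, the minimizers lie in both admissible balls. Each $\phi_a$ and each $|a-v|$ changes by $O(\eta)$, which proves the last claim. ∎

The next lemma excludes spurious critical points.

**Lemma 3 (No Cancellation).** Let $(u,R)$, and possibly a level following it, be faithful at $v$. Suppose $\widetilde Q_v(z)<12.5$ for each level. Let $\widetilde Z$ range over those functions $\widetilde W_v,\widetilde Q_v$ of these levels whose value at $z$ is at least $1/3$. For all nonnegative weights,

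$$\Big\|\sum_Z\lambda_Z\nabla\widetilde Z(z)+\lambda_0(z-u(v))\Big\|\ge\eta\sum_Z\lambda_Z.$$

*Proof:* Suppose otherwise, with $\sum_Z\lambda_Z=1$. Extend $u$ linearly to probability measures on vertices.

*Step 1: Reduction to the tree.* For each anchor $a$ appearing in (4), write $P_{a,s}(z')$ as the mean label of a measure $\pi_s$ on $B(a,s)$. Let $\pi$ be the average of the $\pi_s$. Call $(a,\pi)$ an *atom*, and denote the radius of its level by $R_Z$.

By (4), we have $\|z-u(\mu)\|=O(\eta)$, where $\mu$ is a mixture of the atoms' measures and the point mass at $v$. The atoms have positive total weight.

Root the tree at $v$. For a measure $\nu$ and an edge $e$, let $\iota(\nu)_e$ be the mass below $e$. Use the inner product $R^{-1}\sum_e$ on such vectors. For point masses, $\|\iota(a)-\iota(b)\|^2=|a-b|$. Squared distances between means are bilinear combinations of pairwise squared distances, so

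$$\big|\,\|u(\nu)-u(\nu')\|^2-\|\iota(\nu)-\iota(\nu')\|^2\big|\le2\eta\tag{5}$$

for probability measures on $B(v,2\Gamma R)$.

Put $n_e=\iota(\mu)_e$. For an anchor $a$, let $m_a(e)$ be the $\mu$-mass separated from $a$ by $e$. Let $i_a(e)$ be the distance from $a$ to the farther endpoint of $e$, and put

$$w_a(e)=\min\{i_a(e),R_Z\}/R_Z.$$

Projecting $\iota(\mu)$ onto the measures on $B(a,s)$ keeps $m_a$ on edges inside that ball and sets it to zero outside. By (5), therefore,

$$\phi_a(z')=\phi_a^*+O(\eta),\qquad \phi_a^*=\frac1R\sum_e w_a(e)m_a(e)^2.\tag{6}$$

A point of a convex set whose squared distance is within $O(\eta)$ of the minimum lies within $O(\sqrt\eta)$ of the projection. Hence, for each atom, $\iota(\mu)-\iota(\pi)$ is within $O(\sqrt\eta)$ of the vector

$$X_e=\begin{cases}w_a(e)\,n_e,&e\notin[v,a],\\-w_a(e)(1-n_e),&e\in[v,a].\end{cases}\tag{7}$$

We also use that $\sum_{e:\,i_a(e)=i}m_a(e)^2$ is at most one and is nonincreasing in $i$.

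*Step 2: Each anchor has mass beyond it.* Put $c_0=1/(50\Gamma)$, $\tau=c_0/8$ and $p=\lfloor\tau R\rfloor$. Let $a'$ be the ancestor $p$ steps above $a$, or $v$ if $\operatorname{dist}(a,v)\le p$. Let $E$ consist of the edges below $a'$ that are not on $[v,a]$. We claim that

$$H:=\frac1R\sum_{e\in E}n_e^2\ge c_0.\tag{8}$$

If $a'=v$, then $\widetilde Z(z)\ge1/3$ gives $1/4\le\phi_a^*\le H+\tau$, which suffices.

Otherwise, let $S_0=R^{-1}\sum_{i_a(e)\le R_Z}m_a(e)^2$, and let $S_1$ be the part of this sum over edges not below $a'$. Then $S_0\le S_1+H+\tau$.

Move the anchor from $a$ to $a'$, and put $\tau'=p/R_Z$. The weights of the edges counted in $S_1$ fall by $\tau'$. The weights on $E$ rise by at most $\tau'$. The traversed edges contribute at most $\tau\tau'$, and no other weight rises. Thus

$$\phi_{a'}^*-\phi_a^*\le\tau'(H-S_1+\tau).$$

By (6) and minimality of $a$, the left side is at least $b\tau'-O(\eta)$, where $b=1/100$ for $Q_v$ and $b=0$ for $W_v$. Consequently,

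$$2H\ge S_0+b-2\tau-O(\eta/\tau).$$

This proves (8) for $Q_v$. For $W_v$, the measure $\mu$ is supported within $(2\Gamma+1)R$ of $a$. Monotonicity in $i$ gives $S_0\ge\phi_a^*/(3\Gamma)\ge1/(12\Gamma)$, which again proves (8).

*Step 3: A common direction.* Let $|e|$ be the depth of the lower endpoint of $e$, divided by $R$. Define

$$\omega_e=n_e\exp(\Lambda|e|),\qquad\Lambda=16/c_0^2.$$

Then $\|\omega\|=O(1)$.

Edges of $E$ with $i_a(e)\le c_0R/2$ contribute at most $c_0/2$ to $H$. The remaining edges of $E$ have $w_a(e)\ge c_0/2$ and $|e|\ge|a-v|$. By (7) and (8),

$$\langle X,\omega\rangle\ge\exp(\Lambda|a-v|)\Big(\frac{c_0^2}{4}-\frac1\Lambda-\frac1R\Big)\ge\frac{c_0^2}{8}.$$

For small $\eta$, every atom therefore satisfies $\langle\iota(\mu)-\iota(\pi),\omega\rangle>0$. Also $\langle\iota(\mu)-\iota(v),\omega\rangle\ge0$. Averaging these inequalities with the weights defining $\mu$ gives $0>0$, a contradiction. ∎

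Now fix $\eta$. Let $k\ge k_0$ be an integer, where $k_0$ is a large absolute constant, and assume $k^3\log^2k\le d$. Write $z=(x,y)$, with $x\in\mathbb R^{\lfloor d/2\rfloor}$ and $y\in\mathbb R^{\lfloor d/(4k)\rfloor}$.

**Lemma 4 (Random Labels).** There are random levels $(u_l,R_l)$, $0\le l\le\ell$, whose joint law is invariant under automorphisms of $\mathbb T$. They satisfy $\ell\le C\log k$, $R_0\ge d/C$ and $R_\ell\ge d/(Ck)$, and $u_\ell$ has zero $x$-part.

Each vertex $v$ is *good* with probability at least $1-1/(200k)$, in the following sense:

- all levels are faithful at $v$, and each follows the preceding one;
- $\|u_l\|\le r_*$ on $B(v,2\Gamma R_l)$, for an absolute constant $r_*\ge1$;
- $\|u_0(v)-u_0(v')\|^2\le2/R_0$ for every neighbor $v'$.

*Proof:* Choose a small constant $\nu>0$, and then a smaller constant $c_1>0$. Put $I=\lceil\log_2k\rceil$ and $r_i=2^{I-i}\lfloor c_1d/k\rfloor$ for $0\le i\le I$.

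Let $\xi_i$ be independent centered Gaussian fields on $\mathbb T$. They take values in the $x$-space for $i<I$ and in the $y$-space for $i=I$. In dimension $m$, their covariance is

$$\frac1{2\nu m}\exp\big(-\nu\operatorname{dist}(a,b)/r_i\big)\,I_m.$$

Such a field is obtained by running a stationary autoregression outward from any vertex.

Between $i$ and $i+1$, insert the levels

$$u=\xi_i\cos\vartheta+\xi_{i+1}\sin\vartheta,\qquad R=\Big\lfloor\Big(\frac{\cos^2\vartheta}{r_i}+\frac{\sin^2\vartheta}{r_{i+1}}\Big)^{-1}\Big\rfloor,$$

where $\vartheta$ runs through a fine constant-size grid of $[0,\pi/2]$. On $B(v,2\Gamma r_i)$, we have $\mathbb E\|u(a)-u(b)\|^2=(1+O(\nu+1/R))|a-b|$.

We use the following consequence of [22]. If a centered Gaussian vector has covariance trace $T$ and largest eigenvalue at most $T/m$, its squared norm differs from $T$ by more than $\nu T$ with probability at most $2e^{-\nu^2m/16}$.

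This applies to all the increments and field values above with $m\ge r_i/(10c_1)$. The ball contains $e^{O(r_i)}$ pairs. For small $c_1$, a union bound leaves failure probability at most $\ell e^{-r_I}\le1/(200k)$.

Outside this event, the levels are faithful, the neighbor bound holds, and $\|\xi_i\|\le\nu^{-1/2}$ on the relevant balls. A sufficiently fine grid then makes each level follow the preceding one. ∎

### B. Construction of the Hard Losses

Let $g$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $g'>0$ on $(0,1)$. Write $\|f\|_+=\max\{\sup|f|,\|f\|_*\}$.

**The gate.** For $Z\in\{W_v,Q_v\}$, let $\widetilde Z_l$ be its smoothed version at level $l$. Because $u_\ell$ has zero $x$-part,

$$\widetilde Z_\ell(x,y)=\widetilde Z^\circ(y)+\|x\|^2/(1-\eta),$$

where $\widetilde Z^\circ$ is the same construction in the $y$-space. Introduce a scalar coordinate $t$, and define

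$$Z(z,t)=\begin{cases}\widetilde Z_0(z),&t\le0,\\[2pt] (1-g(t-l))\widetilde Z_l(z)+g(t-l)\widetilde Z_{l+1}(z),&l\le t\le l+1\le\ell,\\[2pt] \widetilde Z^\circ(y)+\dfrac{\big(\|x\|-(r_*+1)g(t-\ell)\big)_+^2}{1-\eta},&t\ge\ell.\end{cases}$$

The last phase releases $x$ for later use. Put

$$G(W,Q)=1-(1-g(W-1))(1-g(Q-10)),$$

$$\gamma_v(z,t)=G\big(W_v(z,t),Q_v(z,t)\big),\qquad\gamma_v^\circ(y)=\gamma_v((0,y),\ell).$$

Let $N=\partial_WG+\partial_QG\ge0$, evaluated at the same arguments as $\gamma_v$.

**Lemma 5 (Gate).** For good $v$, the following hold.

1. We have $\|\gamma_v\|_+\le C$ and $\|\nabla_z\gamma_v\|+|\partial_t\gamma_v|\le CN$. If $\gamma_v\in[1/4,3/4]$, then $N\ge1/C$.
2. We have $\|\nabla_z\gamma_v+\lambda(z-u_0(v))\|\ge\eta N$ when $\lambda=0$, and for every $\lambda\ge0$ when $t\le0$.
3. For a good neighbor $v'$, we have $\|\gamma_{v'}-\gamma_v\|_+\le C/R_\ell$.

*Proof:* The gate equals one where $Q_v\ge11$. Where $Q_v<12$, Lemmas 1 and 2 show that $W_v(z,t)$ and $Q_v(z,t)$ have bounded gradients and bounded second derivatives almost everywhere. If $G\in[1/4,3/4]$, both factors $1-g$ are at least $1/4$, and one is at most $\sqrt3/2$. This proves claim 1.

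If $\partial_WG>0$, then $W_v>1$ and $Q_v<11$. If $\partial_QG>0$, then $10<Q_v<11$. For $t\le\ell$, consecutive levels have values within $O(\eta)$, so Lemma 3 gives claim 2.

For $t>\ell$, suppose first that the term involving $x$ is at least $1/2$. Then $\|\nabla_x\gamma_v\|\ge N$. Otherwise, Lemma 3 applies in the $y$-space.

For claim 3, Lemma 2 shows that $\gamma_{v'}-\gamma_v$ vanishes outside the open set where $W_v<2.2$ and $9.8<Q_v<11.2$. On that set it equals, locally,

$$G(W_v,Q_v+b(t))-G(W_v,Q_v),$$

where $b$ and its first two derivatives are $O(1/R_\ell)$. The third derivatives of $G$ are bounded, so the claim follows. ∎

**One stage.** Let $\beta_v(z)=b_0(\|z-u_0(v)\|^2)$. Here $b_0$ is smooth, nondecreasing and eventually constant, and $b_0(r)=r$ on $[0,16(r_*+1)^2]$. For adjacent good vertices,

$$\|\beta_{v'}-\beta_v\|_+\le C/\sqrt d.\tag{9}$$

Set $A(t)=1-g(t+1)$ and $\chi(t)=g(t-\ell-1)$. Fix a constant $S\ge4\sup|A'\beta_v|+8$. With $T_1=\ell+2$ and $T_2>T_1$, define

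$$D(t)=1+2S\int_{-\infty}^t[g(s+2)-g(s-T_2)]\,ds,\qquad L(t)=S\int_0^t[1-2g(s-T_2)]\,ds,$$

$$U_v(z,t)=(1-\chi(t))\big[A(t)\beta_v(z)+D(t)\gamma_v(z,t)\big],\qquad \psi(t)=g\Big(\frac{t-T_1}{T_2-T_1}\Big).$$

The function $U_v$ vanishes for $t\ge T_1$, so $0\le U_v\le C\ell$ regardless of $T_2$. Choose $T_2=T_1+C\ell$ so that $\sup|\psi'|\cdot\sup U_v\le1$. Then $1\le D\le C\ell$ and $L\le C\ell$.

**The chain.** Take $k$ independent labeled trees, and a vertex $v_j$ in each. Write $\theta=(x,y_1,\dots,y_k,t_1,\dots,t_k)$, ignoring any unused coordinates. Put

$$\kappa(r)=\int_0^r g(s-r_*)\,ds,\qquad p_j=\prod_{i<j}\psi(t_i),$$

$$\Psi_{j,v}(\theta)=\kappa(\|y_j\|)-L(t_j)+\chi(t_j)D(t_j)\gamma_v^\circ(y_j)+p_jU_v((x,y_j),t_j),$$

$$\Psi(\theta)=\kappa(\|x\|)+\sum_{j=1}^k\Psi_{j,v_j}(\theta).$$

**Proposition 1.** There is an absolute constant $\zeta>0$ such that the following hold when all $v_j$ are good.

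1. We have $\|\Psi\|_*\le C\ell\sqrt k$, $\Psi(0)\le C$ and $\Psi\ge-Ck\ell$.
2. For good neighbors $v_j'$ and numbers $|s_j|\le1$,
$$\Big\|\sum_js_j(\Psi_{j,v_j'}-\Psi_{j,v_j})\Big\|_*\le C/\sqrt d.$$
3. If $\|\nabla\Psi(\theta)\|\le\zeta$, then for every $j$ some $a\in B(v_j,1100R_\ell)$ satisfies $\|y_j-u_\ell(a)\|\le6$.

*Proof:* We first show that $\|p_j\|_+\le C$. Since $1-\psi$ is nonnegative with bounded second derivative, $\psi'^2\le C(1-\psi)$. Regard the numbers $\psi(t_i)$ as success probabilities of independent trials. Then $\|\nabla p_j\|^2$ is at most $C$ times the probability of exactly one failure. The squared Frobenius norm of the off-diagonal Hessian is at most $C$ times the probability of exactly two failures. The diagonal entries are bounded.

The term $p_jU_{v_j}$ vanishes unless $t_j<T_1$ and $t_i>T_1$ for all $i<j$. These regions are disjoint for different $j$. All remaining terms act on disjoint blocks of coordinates. This proves claim 1.

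By (9) and Lemma 5, the norm in claim 2 is at most

$$C\Big(\frac1{\sqrt d}+\frac{\ell\sqrt k}{R_\ell}\Big)\le C\Big(\frac1{\sqrt d}+\frac{k^{3/2}\log k}{d}\Big)\le\frac C{\sqrt d}.$$

For claim 3, suppose $\|\nabla\Psi(\theta)\|\le\zeta$, with $\zeta$ sufficiently small.

*Confinement.* Where $\|x\|\ge r_*$, every term of $\Psi$ has a nonnegative radial derivative in $x$. This follows from (4), the label bound, and monotonicity of $G$ and $b_0$. The same holds for each $y_j$. Hence all these blocks have norm below $r_*+1$, and each term involving $\kappa$ has gradient at most $\zeta$. In particular, $\gamma_{v_j}$ and $\gamma^\circ_{v_j}$ agree locally whenever $t_j\ge\ell+1$.

*Reduction to one stage.* Consider any $j$ such that $t_i\ge T_2$ for all $i<j$. Then $p_j=1$, and earlier stages do not depend on $x$. If $t_j\le T_1$, all later terms $p_iU_{v_i}$ vanish together with their gradients. If $t_j>T_1$, we examine only the coordinates $(y_j,t_j)$. Later stages then contribute at most one to the $t_j$-derivative.

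Abbreviate $z=(x,y_j)$, $t=t_j$ and $v=v_j$. In either case,

$$\|\nabla_z(A\beta_v+D\gamma_v)\|\le3\zeta.$$

Since $A=0$ for $t\ge0$, Lemma 5 gives $DN\le3\zeta/\eta$. Consequently,

$$\gamma_v\notin[1/4,3/4],\qquad D\|\nabla_z\gamma_v\|+D|\partial_t\gamma_v|\le C\zeta\le1.$$

It follows that

$$\big|\partial_{t_j}\Psi-(D'\gamma_v-L')\big|\le S/4.\tag{10}$$

There are three cases.

- If $t\le-1$, then $A=1$, so $2\|z-u_0(v)\|=\|\nabla\beta_v\|\le C\zeta$. By (3) and Lemma 1, $\gamma_v=0$. Thus $D'\gamma_v-L'=-S$, contradicting (10).
- If $-1<t<T_2$, then $D'\gamma_v-L'=S(2\gamma_v-1)$ has magnitude at least $S/2$. This also contradicts (10).
- If $t\ge T_2$, then $D'\gamma_v-L'=S-D'(1-\gamma_v)$. This is at least $S/2$ when $\gamma_v>3/4$, so $\gamma_v<1/4$.

By induction on $j$, every stage has $t_j\ge T_2$ and $\gamma^\circ_{v_j}(y_j)<1/4$. Therefore $\widetilde Q^\circ_{v_j}(y_j)<11$. A minimizing anchor for the unsmoothed function satisfies claim 3, by (3). ∎

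### C. Proof of Theorem 2

Let $k\ge k_0>400$ satisfy

$$k^3\log^2k\le d,\qquad C_2\,\alpha k\log k\le1,\tag{11}$$

where $C_2$ is a large absolute constant. We show that

$$\alpha\ge\frac{\sqrt{kd}}{C\varepsilon n}.\tag{12}$$

**The inputs.** In each labeled tree, fix an edge $o_jo_j'$. Let $\mathcal G$ be the event that all $2k$ endpoints are good. By Lemma 4, $\Pr(\mathcal G)\ge0.99$. For $s\in[0,1]^k$, define

$$F_s=\frac{40\alpha}{\zeta}\Big(\kappa(\|x\|)+\sum_j\big[(1-s_j)\Psi_{j,o_j}+s_j\Psi_{j,o_j'}\big]\Big).$$

On $\mathcal G$, Proposition 1 and (11) give

$$\|F_s\|_*\le\tfrac14,\qquad F_s(0)-\inf F_s\le1,\qquad \|F_s-F_{s'}\|_*\le\frac{C_1\alpha}{\sqrt d}\|s-s'\|_\infty.\tag{13}$$

Run the protocol with every device holding $F_s$. If this input is inadmissible, define the output to be zero.

Let $h$ be the largest number of the form $1/(2J)$, with $J$ a positive integer, such that $C_1\alpha h/\sqrt d\le1/(2n)$. On $\mathcal G$, for $\|s-s'\|_\infty\le h$, the tuple

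$$\big(F_s+n(F_{s'}-F_s),\,F_s,\dots,F_s\big)$$

is admissible, neighbors $(F_s,\dots,F_s)$, and has aggregate $F_{s'}$. The protocol is aggregate-based, so its guarantee applies to the output laws at $s$ and $s'$. This is the only use of Definition 1.

**Each stage reveals an endpoint.** Given the output, find the vertex of $B(o_j,\Gamma R_\ell)\cup B(o_j',\Gamma R_\ell)$ whose last-level label is nearest to $y_j$. Break ties using independent uniform marks on the vertices. Set $V_j=-1$ if this vertex lies on the $o_j$-side of the edge, and $V_j=1$ otherwise.

Suppose $s_j=0$, with the other coordinates of $s$ fixed. Let $w$ be the nearest-label vertex in $B(o_j,\Gamma R_\ell)$ alone. The input and the law of the labels are invariant under automorphisms of tree $j$ that fix $o_j$. Hence $w$ lies in the branch through $o_j'$ with probability at most $1/3$.

On $\mathcal G$, Markov's inequality gives $\|\nabla F_s(\hat\theta)\|\le20\alpha$ with probability at least $0.95$. For large $d$, claim 2 of Proposition 1 then shows that $\|\nabla\Psi(\hat\theta)\|\le\zeta$ for the vertices $(o_1,\dots,o_k)$.

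By claim 3 and faithfulness, the nearest-label vertex in the union lies within $1245R_\ell$ of $o_j$. It therefore equals $w$, and

$$\Pr(\mathcal G,\ V_j=-1)\ge1-\tfrac13-0.01-0.05>0.6.$$

The case $s_j=1$ is symmetric. Thus

$$\mathbb E[\mathbf 1_{\mathcal G}V_j]\le-0.2\ \text{ if }s_j=0,\qquad \mathbb E[\mathbf 1_{\mathcal G}V_j]\ge0.2\ \text{ if }s_j=1.\tag{14}$$

**Summing over stages.** Draw the coordinates of $s$ independently and uniformly from $\{h,3h,\dots,1-h\}$. Draw $\sigma$ uniformly from $\{\pm1\}^k$, and run the protocol at $s+h\sigma$. For each $j$, the sum over the values of $(s_j,\sigma_j)$ telescopes. By (14),

$$\mathbb E[\mathbf 1_{\mathcal G}\langle\sigma,V\rangle]\ge0.4\,hk.\tag{15}$$

If the protocol is instead run at $s$, then $V$ is independent of $\sigma$. In that case $\langle\sigma,V\rangle$ is a sum of $k$ independent signs. We compare the two experiments conditionally on $s$ and on labels in $\mathcal G$.

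Under leakage $\varepsilon^2$, the Donsker–Varadhan inequality bounds the left side of (15) by $\varepsilon\sqrt{2k}$.

Under $(\varepsilon,1/n)$-DP, integrating the tails of the positive and negative parts bounds it by

$$(e^\varepsilon-1)\sqrt k+2k/n\le4\varepsilon\sqrt k,$$

because $\varepsilon n\ge\sqrt d\ge\sqrt k$.

In both cases, $h\le10\varepsilon/\sqrt k<1/2$. Maximality of $h$ then implies $h\ge\sqrt d/(4C_1\alpha n)$, which proves (12).

**Choice of $k$.** Take $d_0\ge k_0^3\log^2k_0$. If $k_0$ violates (11), then $\alpha$ exceeds an absolute constant, and (2) follows. Otherwise, the largest $k$ satisfying (11) obeys

$$k\ge\frac1C\min\Big\{\frac1{\alpha\log d},\ \Big(\frac d{\log^2d}\Big)^{1/3}\Big\}.$$

Substituting the two alternatives into (12) gives the two terms of (2). ∎

### D. Proof of Theorem 1

There are $q$ rounds of the first kind, each costing a device energy at most $q^2d/n^2$. Every other round costs at most $qd/n^2$, by smoothness. The total is at most $\mathcal E$.

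We use three facts on zero-concentrated DP (zCDP) from [21]:

- Adding standard Gaussian noise to a query of sensitivity $b$ is $(b^2/2)$-zCDP.
- These parameters add under adaptive composition.
- $\rho$-zCDP implies leakage $\rho$ and $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

In each round, the sensitivity is at most twice the bound on a device's signal norm. Hence $\rho=2\mathcal E$ is valid.

The error $e^{(t)}=g^{(t)}-\nabla F(\theta^{(t)})$ is a sum of independent noise terms, so $\mathbb E\|e^{(t)}\|^2\le q^{-2}+q\cdot q^{-3}$. Smoothness gives

$$F(\theta^{(t+1)})\le F(\theta^{(t)})-\frac{\|\nabla F(\theta^{(t)})\|-2\|e^{(t)}\|}{q}+\frac1{2q^2}.$$

Summing over the $q^2$ rounds yields

$$\mathbb E\|\nabla F(\hat\theta)\|\le\frac{1+2\sqrt2+1/2}{q}\le\frac5q.\qquad∎$$
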